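# Target Tracking Beyond the Quadratic Loss: Half a Derivative per Tariff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the target-tracking bandit problem of Brégère et al. (2019), in which an electricity provider spreads $K$ tariffs over its customers, when deviations from the target are charged through a general loss. For $K\ge3$, we show that a regret of order $\sqrt T$ is achievable if and only if the loss has $(K-1)/2$ derivatives, both up to logarithmic terms. Thus the absolute loss can be tracked at rate $\sqrt T$ with three tariffs, but not with four. When the noise has bounded densities, we determine the minimax regret of each individual loss up to logarithmic terms: it is an interpolation functional between $L^1$ and the Sobolev space $H^{(K-1)/2}$. For the absolute loss it equals $T^{\max\{1/2,\,1-2/K\}}$.

## 1. Introduction

Demand side management steers electricity consumption through prices. Brégère et al. (2019) modeled it as a contextual bandit in which each tariff carries its own noise and only the aggregate consumption is observed. Their loss is the squared distance to a moving target, so the noise matters only through its covariance matrix.

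Imbalances, however, are usually paid for per unit of energy, or through a penalty for leaving a tolerance band. The expected loss then depends on the whole joint law of the $K$ noises, of which each round reveals a single one-dimensional projection. We ask which losses can still be tracked at rate $\sqrt T$, and what the other ones cost.

Section 2 describes the setting and ends with a discussion of the literature. Section 3 characterizes the losses with $\sqrt T$ regret. Section 4 gives the minimax regret of every loss under a density assumption, and Section 5 computes the rates of the usual losses. Most proofs are gathered in the appendices.

**Notation.** We set $k=K-1$ and take $T\ge3$. The symbol $\lesssim$ hides constants depending only on the loss and on the parameters $K,d,C,\rho,A$ introduced below. The symbol $\lesssim_{\log}$ also hides a fixed power of $\ln T$. We write $[x]_b$ for $x$ clipped to $[-b,b]$, and $\|x\|_W^2=x^\top Wx$. For functions on $\mathbb R$, $\|f\|_q$ is the $L^q$ norm, the spectrum of $f$ is the support of its Fourier transform $\hat f$, and
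$$\|f\|_{H^s}^2=\frac1{2\pi}\int(1+\omega^2)^s|\hat f(\omega)|^2\,d\omega .$$

## 2. Setting and Model

### 2.1 Modeling of the Consumption

We use Model 1 of Brégère et al. (2019). Let $\mathcal P$ be a subset of the simplex $\mathcal S\subset\mathbb R^K$, where $K\ge2$. Let $\phi:\mathcal X\times\mathcal P\to\mathbb R^d$ be a known transfer function, where $d\ge2$. As in their analysis, $\phi$ may depend on $p$ arbitrarily.

**Model 1.** The allocation $p_t\in\mathcal P$, used in context $x_t$, produces the consumption
$$Y_t=\mu_t(p_t)+p_t^\top\varepsilon_t,\qquad \mu_t(p)=\phi(x_t,p)^\top\theta .$$
The vectors $\varepsilon_t$ are i.i.d., centered, and satisfy $\mathbb E e^{\nu^\top\varepsilon_t}\le e^{\rho^2\|\nu\|^2/2}$ for all $\nu$. Their law and $\theta$ are unknown. We assume $\|\phi\|_\infty\le1$, $\|\theta\|_\infty\le C$ and $\phi^\top\theta\in[0,C]$.

### 2.2 Modeling of the Loss

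*Assumption 1: admissible losses.* The loss is a known non-constant function $\ell=\ell_0+\ell_1$ on $\mathbb R$. The part $\ell_0$ has compact support and bounded variation, and is left- or right-continuous at each point. The part $\ell_1$ is $C^\infty$, and it and its derivatives have at most polynomial growth.

No convexity is assumed. We measure smoothness by the usual Littlewood–Paley blocks. Fix an even real Schwartz function $\kappa$ with $\hat\kappa=1$ on $[-1,1]$ and $\hat\kappa=0$ outside $[-2,2]$. Set
$$S_jf=2^j\kappa(2^j\cdot)*f,\qquad \Delta_0=S_0,\qquad \Delta_j=S_j-S_{j-1},\qquad b_j=\|\Delta_j\ell_0\|_\infty .$$
For $s>0$, the condition $b_j\lesssim2^{-js}$ defines the Hölder–Zygmund class of functions with $s$ derivatives. Two splittings of $\ell$ differ by a smooth compactly supported function, so the choice of splitting does not affect the rates below.

### 2.3 Summary: Protocol and Regret

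At each round $t\le T$, the environment reveals $x_t$ and a target $c_t\in(0,C)$, both possibly depending on the past. The provider picks $p_t$, observes $Y_t$ and suffers $\ell(Y_t-c_t)$. We denote by $\mathcal F_{t-1}$ everything determined before $\varepsilon_t$ is drawn.

For a function $f$, let $F_f(p,u)=\mathbb E f(u+p^\top\varepsilon_1)$. The conditionally expected losses and the regret are
$$\ell_{t,p}=F_\ell\big(p,\mu_t(p)-c_t\big),\qquad R_T=\sum_{t=1}^T\Big(\ell_{t,p_t}-\inf_{p\in\mathcal P}\ell_{t,p}\Big).$$
The minimax regret of the loss is
$$\mathcal R_T(\ell)=\sup_{\mathcal X,\mathcal P,\phi}\ \ \inf_{\text{strategies}}\ \ \sup_{\theta,\ \text{noise law},\ \text{environment}}\mathbb E R_T .$$

### 2.4 Literature Discussion

Brégère et al. (2019) treat $\ell(y)=y^2$. Up to logarithms, they obtain $T^{2/3}$ regret in Model 1, and $\sqrt T$ when the covariance is known. The noise $p^\top\varepsilon$ is also called parameter noise, and Ezer et al. (2026) study it for linear objectives.

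Among works on nonlinear criteria, Saux and Maillard (2023) assume that the risk itself is linear in the action, while Cardoso and Xu (2019) rely on convexity and have no contexts. Dey et al. (2026) learn an action-dependent noise law. Their bounds involve the eluder dimension and covering numbers of a class of densities bounded above and below. Treating a Lipschitz loss as a Lipschitz bandit in $p$ (Kleinberg et al., 2008) gives only $T^{K/(K+1)}$, even with a fixed context and target. This is $T^{3/4}$ for three tariffs, where we obtain $\sqrt T$. We know of no earlier characterization of the regret in terms of the loss in this model.

Several of our tools come from elsewhere:

- Liu et al. (2021) run linear bandits on local polynomial features.
- Learning small components on fine grids is the idea of multilevel Monte Carlo (Heinrich, 2001) and of algorithmic chaining (Cesa-Bianchi et al., 2017).
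- Robustness thresholds that depend on the leverage appear in Li and Sun (2024).
- Random-coefficient models were linked to tomography by Beran et al. (1996), and the Radon transform is known to gain $(K-1)/2$ derivatives (Natterer, 1986).
- Obtaining hard instances by duality is in the spirit of Donoho and Liu (1991).

## 3. Main Result, with Model 1

The expectation of a component of the loss that oscillates at scale $h$ varies at scale $h$ in $p$. Learning it resembles a bandit with $h^{-k}$ arms. Since $Y_t$ itself is observed, this component can be evaluated separately, with a noise as small as its amplitude. It should therefore cost its amplitude times $\sqrt{h^{-k}T}$.

### 3.1 Decomposing the Loss

Let $J=\lceil\log_2T\rceil$. A *decomposition* of $\ell$ consists of real functions $f_0,\dots,f_J$ and numbers $\sigma_j,L_j,\eta$. The spectrum of $f_j$ must lie in $[-2^{j+2},2^{j+2}]$, with $\|f_j\|_\infty\lesssim T\sigma_j$. For all noise laws considered and all $p\in\mathcal P$, we require:

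- **(D1)** $F_{f_j^2}(p,u)\le\sigma_j^2$ for all $u\in\mathbb R$;
- **(D2)** $F_{f_j}(p,\cdot)$ is $L_j$-Lipschitz on $\mathbb R$;
- **(D3)** $\big|F_\ell(p,u)-\sum_jF_{f_j}(p,u)\big|\le\eta$ for $|u|\le C$.

Decompositions of two functions can be added, and their parameters then add up.

### 3.2 Optimistic Algorithm: Estimating the Mean Consumption

Write $\phi_s=\phi(x_s,p_s)$, $V_t=\mathrm I+\sum_{s\le t}\phi_s\phi_s^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s\le t}Y_s\phi_s$. Let $\hat\mu_t(p)$ be $\phi(x_t,p)^\top\hat\theta_{t-1}$ clipped to $[0,C]$, and set
$$e_t(p)=\min\big\{C,\ B\|\phi(x_t,p)\|_{V_{t-1}^{-1}}\big\},\qquad B=C\sqrt d+\rho\sqrt{2\ln T+d\ln(1+T)} .$$
By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-1/T$,
$$|\hat\mu_t(p)-\mu_t(p)|\le e_t(p)\quad\text{for all }t\le T,\ p\in\mathcal P. \tag{1}$$
By their Lemma 11, we always have
$$\sum_{t\le T}e_t(p_t)^2\le2dB^2\ln(1+T). \tag{2}$$
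We define the residuals $Z_t=Y_t-\hat\mu_t(p_t)$. We denote by $\hat u_t(p)$ a point of the grid $\mathcal U=T^{-1}\mathbb Z\cap[-C,C]$ nearest to $\hat\mu_t(p)-c_t$.

### 3.3 Optimistic Algorithm: Estimating the Components

For each level $j$, partition $\mathcal S$ into $O(2^{jk})$ cells of diameter at most $2^{-j}$. The following quantities are attached to a cell $Q$ of level $j$.

Fix $p_Q\in Q$. For $p\in Q$, let $a(p)\in\mathbb R^D$ list the monomials of degree less than $2J$ in the vector $2^j(p-p_Q)$. Then $D\le(2J)^K$ and $\|a(p)\|^2\le D$. Write $a_s=a(p_s)$. With sums restricted to the rounds where $p_s\in Q$, define for $u\in\mathcal U$
$$W_t=T^{-2}\mathrm I+\sum_{s\le t}a_sa_s^\top,\qquad w_s=\|a_s\|_{W_s^{-1}},\qquad \hat\vartheta_t(u)=W_t^{-1}\sum_{s\le t}a_s\big[f_j(u+Z_s)\big]_{\sigma_j/w_s},$$
$$\beta_t=c_0\Lambda\sigma_j+L_j\Big(\sum_{s\le t}e_s(p_s)^2\Big)^{1/2},\qquad \Lambda=D\ln(1+T^3).$$
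Here $c_0\ge2$ is a large enough constant. Using the cell of level $j$ that contains $p$, we set
$$\hat\ell_{t,p,j}=\big[a(p)^\top\hat\vartheta_{t-1}(\hat u_t(p))\big]_{\sigma_j},$$
$$\alpha_{t,p,j}=\beta_{t-1}\min\big\{1,\|a(p)\|_{W_{t-1}^{-1}}\big\}+L_j\Big(e_t(p)+\frac1T\Big)+\frac{c_0\sigma_j}T .$$
The algorithm picks, up to an optimization error of $1/T$,
$$p_t\in\arg\min_{p\in\mathcal P}\ \sum_{j=0}^J\big(\hat\ell_{t,p,j}-\alpha_{t,p,j}\big). \tag{3}$$

### 3.4 Statement of the Main Result

**Theorem 1.** *Let $K\ge3$ and let $\ell$ be admissible. Then*
$$\sqrt T+\sup_{j\ge0}\,b_j\min\big\{4^{-j}T,\,2^{jk/2}\sqrt T\big\}\ \lesssim\ \mathcal R_T(\ell)\ \lesssim_{\log}\ \sqrt T+\sum_{j\ge0}b_j\min\big\{T,\,2^{jk/2}\sqrt T\big\}.$$
*In particular, $\mathcal R_T(\ell)\lesssim_{\log}\sqrt T$ if and only if, for some $m\ge0$,*
$$b_j\lesssim(1+j)^m\,2^{-j(K-1)/2}. \tag{4}$$

**Comment:** With three tariffs, as in the London data used by Brégère et al. (2019), every admissible Lipschitz loss satisfies (4). Each further tariff requires half a derivative more. Smooth losses, such as the quadratic one, satisfy (4) for all $K$. Two tariffs form a special case of three, with $\mathcal P$ contained in an edge of the simplex.

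### 3.5 Analysis: Structure

The upper bound rests on the validity of the confidence widths and on their sum. These are handled in Appendices A and B.

**Lemma 1.** *With probability at least $1-2/T$, for all $t\le T$, $j\le J$ and $p\in\mathcal P$,*
$$\big|\hat\ell_{t,p,j}-F_{f_j}\big(p,\mu_t(p)-c_t\big)\big|\le\alpha_{t,p,j}.$$

**Proposition 1.** *For any decomposition of $\ell$, algorithm (3) satisfies*
$$\mathbb ER_T\lesssim_{\log}1+T\eta+\sqrt T\sum_{j=0}^J\big(2^{jk/2}\sigma_j+L_j\big).$$

The lower bound, proved in Appendix C, perturbs the noise law in a way that is hardly visible except near one hidden allocation. A noise common to all tariffs then masks the perturbation further.

**Proposition 2.** *For all $j\ge0$, we have $\mathcal R_T(\ell)\gtrsim\sqrt T+b_j\min\{4^{-j}T,\,2^{jk/2}\sqrt T\}$.*

*Proof of Theorem 1.* The lower bound is Proposition 2. For the upper bound we use Bernstein's inequality: $\|f'\|_q\le\Omega\|f\|_q$ for $1\le q\le\infty$ if $f$ has its spectrum in $[-\Omega,\Omega]$.

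We first decompose $\ell_1$. Let $\tilde\ell_1(y)=\ell_1(y)\chi(y/\ln T)$, where $\chi$ is a smooth compactly supported cutoff equal to $1$ on $[-1,1]$. The sub-Gaussian tails give $|F_{\ell_1}-F_{\tilde\ell_1}|\lesssim1/T$ for $|u|\le C$. The derivatives of $\tilde\ell_1$ of order at most $K$ are $\lesssim_{\log}1$, so $\|\Delta_j\tilde\ell_1\|_\infty\lesssim_{\log}2^{-jK}$. The functions $\Delta_j\tilde\ell_1$ therefore decompose $\ell_1$ with
$$\sigma_j\lesssim_{\log}2^{-jK},\qquad L_j\lesssim_{\log}1,\qquad\eta\lesssim_{\log}1/T. \tag{5}$$
Their contribution to Proposition 1 is $\lesssim_{\log}\sqrt T$.

We turn to $\ell_0$, and may assume $\sum_jb_j<\infty$. Then $\sum_j\Delta_j\ell_0$ converges uniformly to a continuous function. This function equals $\ell_0$ almost everywhere, hence everywhere by one-sided continuity. Take $f_j=\Delta_j\ell_0$ if $2^{jk}\le T$, and $f_j=0$ otherwise. For the retained levels we can use $\sigma_j=b_j$ and $L_j=2^{j+1}b_j\le2\cdot2^{jk/2}b_j$, since $k\ge2$. With $\eta=\sum_{2^{jk}>T}b_j$, Proposition 1 gives the upper bound.

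Under (4), this upper bound is $\lesssim_{\log}\sqrt T$. Conversely, at $T=2^{j(k+4)}$ the lower bound reads $\mathcal R_T(\ell)/\sqrt T\gtrsim2^{jk/2}b_j$. So $\mathcal R_T(\ell)\lesssim_{\log}\sqrt T$ implies (4). ∎

## 4. Exact Rates, with Bounded Densities

*Assumption 2: bounded densities.* For each $p\in\mathcal P$, the variable $p^\top\varepsilon_1$ has a density bounded by a known constant $A$.

Let $\mathcal R_T^A(\ell)\le\mathcal R_T(\ell)$ be the minimax regret over such noise laws. Since sub-Gaussian densities cannot be uniformly small, we take $A\ge A_0$, where $A_0=A_0(K,\rho)$ is fixed in Appendix C. Define
$$\Phi_T(\ell)=\inf_f\Big\{T\,\|\ell_0-f\|_1+\sqrt T\,\|f\|_{H^{(K-1)/2}}\Big\}.$$
Up to scaling, this is Peetre's interpolation functional of $\ell_0$ for the pair $(L^1,H^{(K-1)/2})$.

**Theorem 2.** *For all $K\ge2$ and every admissible loss,*
$$\sqrt T+\Phi_T(\ell)\ \lesssim\ \mathcal R_T^A(\ell)\ \lesssim_{\log}\ \sqrt T+\Phi_T(\ell).$$

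The proof is in Appendix D. The upper bound is again achieved by algorithm (3).

**Comment:** The two bounds match for each fixed loss and at every horizon, including for discontinuous losses. The threshold for $\sqrt T$ regret is still $(K-1)/2$ derivatives, now counted in $L^2$ instead of $L^\infty$.

## 5. Application to the Usual Losses

Let $s\ge0$. Consider functions equal to $a_+y^s$ for $y>0$ and to $a_-|y|^s$ for $y<0$, and which do not agree with a polynomial. An admissible loss has *order $s$* if it is a polynomial plus a nonempty finite sum of such functions, translated to distinct points.

**Corollary 1.** *A loss of order $s$ has $\mathcal R_T^A(\ell)=T^{\max\{1/2,\,1-(s+1)/K\}}$, up to logarithmic factors. For $K\ge3$, it also satisfies*
$$T^{\max\{1/2,\,1-(s+2)/(K+3)\}}\lesssim\mathcal R_T(\ell)\lesssim_{\log}T^{\max\{1/2,\,1-s/(K-1)\}} .$$

The proof is in Appendix E. Up to logarithmic factors, we get the following rates.

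| Loss | Order $s$ | $\sqrt T$ regret in Model 1 | Minimax regret with bounded densities |
|---|---|---|---|
| Leaving a tolerance band | 0 | for no $K\ge3$ | $T^{1-1/K}$ |
| Absolute, pinball | 1 | iff $K\le3$ | $T^{\max\{1/2,\,1-2/K\}}$ |
| Huber, asymmetric quadratic | 2 | iff $K\le5$ | $T^{\max\{1/2,\,1-3/K\}}$ |
| Quadratic | smooth | for all $K$ | $\sqrt T$ |

The density assumption changes the rate. With four tariffs, the absolute loss has regret $\sqrt T$ under Assumption 2, and at least $T^{4/7}$ without it.

Two questions remain open. First, without Assumption 2 we locate the threshold exactly, but our exponents beyond it do not match. Second, our hard instances use a transfer function that is nonlinear in $p$. They can be made linear with one more tariff and a non-convex $\mathcal P$ (see the end of Appendix C), but we do not know the optimal rates when $\phi$ is linear in $p$ and $\mathcal P$ is convex.

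---

# Supplementary Material

## A. Proof of Lemma 1

Fix a level $j$, a cell $Q$ and $u\in\mathcal U$. All sums run over the rounds with $p_s\in Q$.

*Step 1: A linear model on the cell.* For $p\in Q$, let $z=2^j(p-p_Q)$, so that $\|z\|\le1$. Expand $f_j(u+p_Q^\top\varepsilon+2^{-j}z^\top\varepsilon)$ around $z=0$ up to degree $2J-1$, and take expectations. This yields a polynomial $a(p)^\top\vartheta$. Bernstein's inequality gives $\|f_j^{(i)}\|_\infty\le2^{(j+2)i}\|f_j\|_\infty$, hence
$$|F_{f_j}(p,u)-a(p)^\top\vartheta|\le\|f_j\|_\infty\frac{\mathbb E(4\|\varepsilon\|)^{2J}}{(2J)!}\le\|f_j\|_\infty4^{-J}\,\mathbb Ee^{8\|\varepsilon\|}\lesssim\frac{\sigma_j}T. \tag{6}$$
The same bounds on the derivatives give $\|\vartheta\|\le\|f_j\|_\infty\mathbb Ee^{4\|\varepsilon\|_1}\lesssim T\sigma_j$.

*Step 2: The leverages.* With $x=\|a_s\|^2_{W_{s-1}^{-1}}$, we have $w_s^2=x/(1+x)$ and $1+x=\det W_s/\det W_{s-1}$. Therefore
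$$\min\{1,x\}\le2w_s^2,\qquad\sum_sw_s^2\le\ln\frac{\det W_T}{\det W_0}\le\Lambda. \tag{7}$$

*Step 3: The biases.* Let $y_s=[f_j(u+Z_s)]_{\sigma_j/w_s}$. Write
$$y_s=a_s^\top\vartheta+r_s+\zeta_s,\qquad\text{where }\zeta_s=y_s-\mathbb E[y_s\mid\mathcal F_{s-1}].$$
The quantities $w_s$ and $Z_s-p_s^\top\varepsilon_s=\mu_s(p_s)-\hat\mu_s(p_s)$ are $\mathcal F_{s-1}$-measurable. So (D1) gives $\mathbb E[f_j(u+Z_s)^2\mid\mathcal F_{s-1}]\le\sigma_j^2$. Since $|x-[x]_b|\le x^2/b$, clipping moves the conditional mean by at most $\sigma_jw_s$. On the event (1), (D2) and (6) then give
$$|r_s|\le\sigma_jw_s+L_je_s(p_s)+O(\sigma_j/T).$$
By the Cauchy–Schwarz inequality and (7),
$$\Big\|\sum_{s\le t}a_sr_s\Big\|_{W_t^{-1}}\le\Big(\sum_{s\le t}r_s^2\Big)^{1/2}\le L_j\Big(\sum_{s\le t}e_s(p_s)^2\Big)^{1/2}+O(\sigma_j\sqrt\Lambda).$$

*Step 4: The martingale term.* For a fixed $q\in\mathbb R^D$, let
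$$M_t(q)=\sum_{s\le t}\mathbf 1\{\|q\|_{W_s}\le2\}\,q^\top a_s\,\zeta_s .$$
This is a martingale, because $W_s$ is $\mathcal F_{s-1}$-measurable. Its increments are at most $2w_s\cdot2\sigma_j/w_s=4\sigma_j$ in absolute value, and its conditional variances sum to at most $4\sigma_j^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$ and the maximal inequality for supermartingales, we get
$$\mathbb P\big(\max_tM_t(q)\ge\sigma_j(1+4x)\big)\le e^{-x}\quad\text{for all }x>0.$$

Take a net $\mathcal N$ of the Euclidean ball of radius $T$, with precision $(2\sqrt{1+DT})^{-1}$ and $\ln|\mathcal N|\lesssim\Lambda$. Since $T^{-2}\mathrm I\preceq W_t\preceq(1+DT)\mathrm I$, each vector of unit $W_t$-norm lies within $W_t$-distance $1/2$ of some $q\in\mathcal N$. For that $q$, all the indicators up to time $t$ equal $1$. Hence
$$\Big\|\sum_{s\le t}a_s\zeta_s\Big\|_{W_t^{-1}}\le2\max_{q\in\mathcal N}M_t(q).$$
The number of triples $(j,Q,u)$ is polynomial in $T$. By a union bound, with probability at least $1-1/T$, the right-hand side is $O(\sigma_j\Lambda)$ for all of them and all $t$.

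*Step 5: Conclusion.* We have
$$W_t\big(\hat\vartheta_t(u)-\vartheta\big)=-T^{-2}\vartheta+\sum_{s\le t}a_s(r_s+\zeta_s),\qquad \|T^{-2}\vartheta\|_{W_t^{-1}}\le\|\vartheta\|/T\lesssim\sigma_j .$$
Steps 3 and 4 thus give $\|\hat\vartheta_t(u)-\vartheta\|_{W_t}\le\beta_t$ for $c_0$ large enough.

By (D1), $|F_{f_j}|\le\sigma_j$. Clipping the prediction to $[-\sigma_j,\sigma_j]$ therefore does not increase its error, and caps that error at $2\sigma_j\le\beta_{t-1}$. With (6), this accounts for the first and last terms of $\alpha_{t,p,j}$. The middle term comes from (D2), since $|\hat u_t(p)-(\mu_t(p)-c_t)|\le e_t(p)+1/T$ on the event (1). ∎

## B. Proof of Proposition 1

On the event of Lemma 1, condition (D3) and the choice (3) give
$$\ell_{t,p_t}-\inf_p\ell_{t,p}\le2\eta+\frac1T+2\sum_j\alpha_{t,p_t,j}.$$

Fix $j$. Let $N_Q$ be the number of rounds played in the cell $Q$, and let $E_Q$ be the sum of the $e_t(p_t)^2$ over these rounds. By (7) and the Cauchy–Schwarz inequality, the first terms of the $\alpha_{t,p_t,j}$ sum to at most
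$$\sum_Q\big(c_0\Lambda\sigma_j+L_j\sqrt{E_Q}\big)\sqrt{2\Lambda N_Q}\ \lesssim\ \Lambda^{3/2}\sigma_j\sqrt{2^{jk}T}+L_j\Big(\Lambda T\sum_te_t(p_t)^2\Big)^{1/2}.$$
By (2), this is $\lesssim_{\log}\sqrt T(2^{jk/2}\sigma_j+L_j)$. Again by (2), the other terms sum to $\lesssim_{\log}L_j\sqrt T+\sigma_j$.

Finally, the $\ell_{t,p}$ are bounded by a constant, so the failure event adds $O(1)$ to $\mathbb ER_T$. ∎

## C. Proof of Proposition 2

The construction below also serves for Theorem 2. It uses a single context and the constant target $C/2$.

### C.1 Preliminaries

We write $\varepsilon=\xi\mathbf 1+X$, with $\xi\in\mathbb R$ and $X$ in the $k$-dimensional space $\mathbf 1^\perp$. Then $p^\top\varepsilon=\xi+p^\top X$ and $\|\varepsilon\|^2=K\xi^2+\|X\|^2$.

A centered real variable with $\mathbb Ee^{Y^2}\le2$ satisfies $\mathbb Ee^{sY}\le e^{s^2}$. (Use $e^x\le x+e^{x^2}$ when $|s|\le1$, and $2sY\le s^2+Y^2$ otherwise.) So a centered vector $\varepsilon$ is $\rho$-sub-Gaussian as soon as
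$$\mathbb E\exp(4\|\varepsilon\|^2/\rho^2)\le2. \tag{8}$$

We fix the following objects.

- The density $n$ of $\mathcal N(0,\tau^2)$, where $\tau=\tau(K,\rho)$ is so small that $\int e^{4(K\xi^2+\tau^2)/\rho^2}n(\xi)\,d\xi\le5/4$. We set $A_0=1/\tau$.
- A symmetric law $U$ on $\mathbf 1^\perp$, with a smooth density supported in the ball of radius $\tau$.
- A nondegenerate compact interval $I$ containing the $1$-neighborhood of the support of $\ell_0$, and $M=\max_{y\in I}|y|+C+2+2\tau$.
- A number $\lambda_0\in(0,1/4]$ with $2\lambda_0e^{4KM^2/\rho^2}\le1/4$.

Call a density *suitable* if it has the form $\gamma=(1-\lambda)n+\lambda\nu$, where $0\le\lambda\le2\lambda_0$ and $\nu$ is a symmetric density on $[-M,M]$. Set $m_\gamma(u)=\int\ell(u+z)\gamma(z)\,dz$.

The function $m_n$ is real-analytic. It is not constant, because $\ell$ is not almost everywhere constant and Gaussian convolution is injective on tempered distributions. So there are $c_1>0$, $h_0\in(0,1)$ and an interval $[u_0,u_0+2h_0]\subset(-C/2,C/2)$ on which $|m_n'|\ge c_1$.

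We first record that
$$\mathcal R_T(\ell)\ge\mathcal R_T^A(\ell)\gtrsim\sqrt T. \tag{9}$$
Indeed, take $X=0$, $\xi\sim n$, and two allocations whose features are two basis vectors of $\mathbb R^d$. Give them the means $C/2+u_0$ and $C/2+u_0+\delta$ in an unknown order, with $\delta=\min\{h_0,\tau/\sqrt T\}$. The Kullback–Leibler divergence between the two orders is at most $1/2$. By Pinsker's inequality, under one of them the worse allocation is played at least $T/4$ times in expectation. Each such play costs at least $c_1\delta$.

### C.2 Hiding an Allocation

We write $\mathbb E_v$ for the average over $v$ uniform in $\mathcal S$.

**Lemma 2.** *There is a constant $c_3>0$ such that the following holds. Let $0<h\le h_0$, and let $\gamma$ be suitable with*
$$|m_\gamma(u_0+h)-m_\gamma(u_0)|\ge c_1h/3. \tag{10}$$
*Then there is a measurable map $u:\mathcal S\to[u_0,u_0+h]$ with the following property. Let $g$ be supported in $I$, with $\|g\|_\infty\le c_3h$ and $\int g=\int yg(y)\,dy=0$. Define*
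$$g_{v,p}(z)=\int g\big(z+u(v)+(v-p)^\top x\big)\,U(dx).$$
*If*
$$\mathbb E_v\int\frac{g_{v,p}^2}\gamma\le\frac1{32T}\quad\text{for all }p\in\mathcal S, \tag{11}$$
*then $\mathcal R_T(\ell)\gtrsim T\int\ell g$. When $\gamma=n$, the same bound holds for $\mathcal R_T^A(\ell)$.*

*Proof. Step 1: A reference problem in which all allocations are equally good.* Let $r=c_2h\le1/2$, and give $(\xi,X)$ the law
$$P_0=(1-r)\,\gamma\otimes\delta_0+r\,n\otimes U .$$
Under $P_0$, the function $F_\ell(p,u)$ is continuous and equals $m_\gamma(u)+O(r)$, uniformly for $|u|\le C$. Take $c_2$ small. By (10) and the intermediate value theorem, for each $p$ the function $F_\ell(p,\cdot)$ takes the value
$$m^\star=\tfrac12\big(m_\gamma(u_0)+m_\gamma(u_0+h)\big)$$
somewhere in $[u_0,u_0+h]$. Let $u(p)$ be the smallest such point. This map is lower semicontinuous, hence measurable.

We take $\mathcal P=\mathcal S$, $\phi(p)=(1/2+u(p)/C,0,\dots,0)$ and $\theta=(C,0,\dots,0)$. Every allocation then has expected loss $m^\star$ under $P_0$.

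*Step 2: The alternatives.* For $v\in\mathcal S$, set
$$P_v(d\xi,dx)=P_0(d\xi,dx)-g\big(u(v)+\xi+v^\top x\big)\,d\xi\,U(dx).$$
The perturbation is supported in $|\xi|\le M$. With $c_3=c_2n(M)/2$, it is at most $\frac r2\,n\otimes U$ in absolute value. Integrating first in $\xi$ shows that it has zero mass and zero first moments.

So $P_v$ is a centered probability measure with $P_0/2\le P_v\le3P_0/2$. It satisfies (8), since the expectation there is at most $(1+r/2)\frac54+\frac14<2$. When $\gamma=n$, all its projections have densities at most $\frac32n(0)\le A_0$.

Let $\gamma_p\ge\gamma/2$ be the density of $p^\top\varepsilon$ under $P_0$. Under $P_v$, this density is $\gamma_p-g_{v,p}\ge\gamma/4$. The expected loss of $p$ becomes $m^\star-G_v(p)$, where
$$G_v(p)=\int\ell(u(p)+z)\,g_{v,p}(z)\,dz,\qquad G_v(v)=\int\ell g=:G .$$

*Step 3: Few allocations benefit from the perturbation.* Let $c_4$ be a constant bounding $\int\ell(u+z)^2\gamma(z)\,dz$ for $|u|\le C$. The Cauchy–Schwarz inequality and (11) give $\mathbb E_vG_v(p)^2\le c_4/(32T)$.

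If $G\le\sqrt{c_4/(2T)}$, the lemma follows from (9). Otherwise, by Markov's inequality, for each $p$ the proportion of $v$ with $G_v(p)>G/2$ is at most $1/4$.

*Step 4: Change of measure.* Fix a strategy, and let $N_v$ count the rounds with $G_v(p_t)>G/2$. The interaction under $P_0$ does not depend on $v$. So the $P_0$-expectation of $N_v$, averaged over $v$, is at most $T/4$.

The Kullback–Leibler divergence is bounded by the $\chi^2$ divergence, so
$$\mathrm{KL}(\gamma_p,\gamma_p-g_{v,p})\le4\int g_{v,p}^2/\gamma .$$
By the chain rule and (11), the divergence from the interaction under $P_0$ to the one under $P_v$ is at most $1/8$ on average over $v$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Hence, for some $v$, the $P_v$-expectation of $N_v$ is at most $T/2$. Each round not counted by $N_v$ has regret at least $G/2$, so $\mathbb ER_T\ge TG/4$. ∎

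We will check (11) through the following estimate: for $i\in\{0,1\}$ and all $p\in\mathcal S$,
$$\mathbb E_v\Big[\|v-p\|^{2i}\,\|g_{v,p}\|_2^2\Big]\lesssim\|g\|^2_{H^{-k/2-i}}. \tag{12}$$
To prove it, note that $|\hat g_{v,p}(\omega)|=|\hat g(\omega)|\,|\hat U(\omega(v-p))|$. Since $\hat U$ is a Schwartz function on a space of dimension $k$, a change of variables gives
$$\mathbb E_v\Big[\|v-p\|^{2i}\,|\hat U(\omega(v-p))|^2\Big]\lesssim\min\{1,|\omega|^{-k-2i}\}.$$
Plancherel's identity then yields (12).

### C.3 Conclusion of the Proof of Proposition 2

Let $h=2^{-j}$. By (9), we may assume $h\le h_0$ and $b_j>0$.

*Step 1: A bump correlated with the loss.* Let $\psi$ be the $K$-th derivative of a smooth even probability density supported in $[-1/2,1/2]$. Then $\hat\psi$ does not vanish on $1/2\le|\omega|\le2$. So the function $(\hat\kappa(\omega)-\hat\kappa(2\omega))/\hat\psi(-\omega)$ is smooth and compactly supported.

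It follows that $\Delta_j\ell_0$ is the convolution of $\ell_0*h^{-1}\psi(-\cdot/h)$ with a kernel whose $L^1$ norm does not depend on $j$. There is thus a point $y_0$ with
$$\Big|\int\ell_0(y)\,\psi\Big(\frac{y-y_0}h\Big)dy\Big|\gtrsim hb_j .$$
We take $g(y)=\pm a\,\psi((y-y_0)/h)$ with $a>0$, choosing the sign so that $\int\ell_0g>0$. This function is supported in $I$ and has $K\ge2$ vanishing moments. By scaling, and by $K$ integrations by parts for the part $\ell_1$,
$$\|g\|^2_{H^{-k/2-i}}\lesssim a^2h^{k+2i+1}\ \ (i=0,1),\qquad \int\ell_0g\gtrsim ahb_j,\qquad\Big|\int\ell_1g\Big|\lesssim ah^{K+1}. \tag{13}$$

*Step 2: The mask.* Let $z_0=y_0-u_0$. Consider the density proportional to $h/(h+|z-z_0|)^2$ on $|z-z_0|\le2+2\tau$; its normalizing constant is at most $2$. Let $\nu$ be its symmetrization about $0$, and set $\gamma^\lambda=(1-\lambda)n+\lambda\nu$.

We have $2\gamma^{\lambda_0}-\gamma^{2\lambda_0}=n$ and $|m_n(u_0+h)-m_n(u_0)|\ge c_1h$. So at least one of $\gamma^{\lambda_0}$ and $\gamma^{2\lambda_0}$ satisfies (10). Call it $\gamma$.

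The function $g_{v,p}$ is supported in $|z-z_0|\le2h+\tau\|v-p\|$, and on this set $1/\gamma\lesssim h+\|v-p\|^2/h$. By (12) and (13),
$$\mathbb E_v\int g_{v,p}^2/\gamma\lesssim a^2h^{k+2}.$$

*Step 3: Tuning.* Lemma 2 applies with $a=c\min\{h,\,T^{-1/2}h^{-(k+2)/2}\}$, for a small constant $c$. For this choice, (13) gives
$$T\int\ell_0g\gtrsim b_j\min\{h^2T,\,h^{-k/2}\sqrt T\},\qquad T\Big|\int\ell_1g\Big|\lesssim\sqrt T .$$
The second quantity is absorbed by (9), which concludes the proof. ∎

**Comment:** The instances of Lemma 2 can be made linear in the allocation. Restrict $p$ and $v$ to the set $\{p_K\ge1/2\}$. Add a tariff $K+1$ that has the same noise as tariff $K$, and move to it a share $(u(p)-u_0)/(2h_0)$ taken from tariff $K$. Let $\mathcal P$ be the set of resulting allocations. The mean consumption is now $C/2+u_0+2h_0p_{K+1}$, and the proof is unchanged up to constants.

## D. Proof of Theorem 2

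*Step 1: Upper bound.* By (5), it suffices to decompose $\ell_0$. Let $f$ attain $\Phi_T(\ell)$ up to an additive $1$. We cannot use the blocks $\Delta_jf$ directly, because their constants $L_j$ may be large. We clip them pointwise and smooth them again:
$$\tilde f_j(y)=\big[\Delta_jf(y)\big]_{|\Delta_j\ell_0(y)|},\qquad f_j=S_{j+1}\tilde f_j .$$
The spectrum of $f_j$ lies in $[-2^{j+2},2^{j+2}]$, and
$$|\tilde f_j|\le\min\{|\Delta_jf|,|\Delta_j\ell_0|\},\qquad|\Delta_j\ell_0-\tilde f_j|\le|\Delta_j(\ell_0-f)| .$$

The operators $S_j$ are uniformly bounded on $L^1$ and $L^2$, and $S_{j+1}\Delta_j=\Delta_j$. Bounded variation gives $\|\ell_0-S_j\ell_0\|_1\lesssim2^{-j}$, hence $\|\Delta_j\ell_0\|_1\lesssim2^{-j}$. Therefore
$$\|f_j\|_2\lesssim2^{-jk/2}\|f\|_{H^{k/2}},\qquad\|f_j'\|_1\lesssim2^j\|\Delta_j\ell_0\|_1\lesssim1,\qquad\|\Delta_j\ell_0-f_j\|_1\lesssim\|\ell_0-f\|_1 .$$

Under Assumption 2, conditions (D1)–(D3) hold with
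$$\sigma_j=\sqrt A\,\|f_j\|_2,\qquad L_j=A\|f_j'\|_1,\qquad\eta=A\Big\|\ell_0-\sum_jf_j\Big\|_1\lesssim J\|\ell_0-f\|_1+\frac1T .$$
Moreover $\|f_j\|_\infty\lesssim2^{j/2}\|f_j\|_2\lesssim T\sigma_j$. Proposition 1 gives $\mathbb ER_T\lesssim_{\log}\sqrt T+\Phi_T(\ell)$.

*Step 2: A perturbation obtained by duality.* The map
$$N(\varphi)=\inf_f\big\{\|\varphi-f\|_1+T^{-1/2}\|f\|_{H^{k/2}}\big\}$$
is a seminorm on $L^1$, bounded by $\|\varphi\|_1$, with $N(\ell_0)=\Phi_T(\ell)/T$. The Hahn–Banach theorem provides $g_0$ with $\|g_0\|_\infty\le1$ such that
$$\int g_0\ell_0=\frac{\Phi_T(\ell)}T,\qquad\Big|\int g_0\varphi\Big|\le\frac{\|\varphi\|_{H^{k/2}}}{\sqrt T}\quad\text{for all }\varphi\in L^1\cap H^{k/2}.$$

Let $\chi$ be smooth, supported in $I$, and equal to $1$ on the support of $\ell_0$. Multiplication by $\chi$ is bounded on $H^{k/2}$, so $\|\chi g_0\|_{H^{-k/2}}\lesssim T^{-1/2}$. The integrals of $\chi g_0$ against $1$, $y$ and $\ell_1$ are all $O(T^{-1/2})$.

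We cancel the first two of these integrals by subtracting $O(T^{-1/2})$ multiples of two fixed smooth functions supported in $I$. The resulting function $g_1$ satisfies
$$\|g_1\|_\infty\lesssim1,\qquad\|g_1\|_{H^{-k/2}}\lesssim T^{-1/2},\qquad\int\ell g_1=\frac{\Phi_T(\ell)}T+O(T^{-1/2}).$$

*Step 3: Lower bound.* Apply Lemma 2 with $\gamma=n$, $h=h_0$ and $g=cg_1$, for a small constant $c$. The functions $g_{v,p}$ are supported in $[-M,M]$, where $n\ge n(M)$. So (12) with $i=0$ implies (11). We obtain $\mathcal R_T^A(\ell)\gtrsim\Phi_T(\ell)-O(\sqrt T)$, and (9) concludes the proof. ∎

## E. Proof of Corollary 1

*Step 1: The size of the blocks.* Let $\varphi$ be one of the homogeneous functions in the definition of the order. On each half-line, $\hat\varphi$ is a multiple of $|\omega|^{-s-1}$. The two multiples are not both zero, since $\varphi$ is not a polynomial. So $\Psi=\Delta_1\varphi$ is a nonzero Schwartz function, and by homogeneity
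$$\Delta_j\varphi(y)=2^{-(j-1)s}\,\Psi(2^{j-1}y)\qquad\text{for }j\ge1.$$

Take $\ell_0=\chi\ell$, where the smooth cutoff $\chi$ equals $1$ near the singular points. The derivatives of $\ell_1$ of high order lie in $L^1\cap L^\infty$, so $\|\Delta_j\ell_1\|_q$ decays faster than any power of $2^{-j}$. Polynomials are annihilated by $\Delta_j$ for $j\ge1$, and the singular points are distinct. Hence
$$\|\Delta_j\ell_0\|_q\lesssim2^{-j(s+1/q)}\ \text{ for }q\in\{1,2,\infty\},\qquad b_j\gtrsim2^{-js}\ \text{ for large }j .$$

*Step 2: Bounded densities.* Pick $j$ with $2^j$ of order $T^{1/K}$. The choice $f=S_j\ell_0$ gives
$$\Phi_T(\ell)\lesssim T2^{-j(s+1)}+\sqrt T\sum_{i\le j}2^{i(K/2-s-1)}\lesssim_{\log}T^{\max\{1/2,\,1-(s+1)/K\}} .$$
Conversely, for any $f$,
$$b_j\le\|\Delta_j(\ell_0-f)\|_\infty+\|\Delta_jf\|_\infty\lesssim2^j\|\ell_0-f\|_1+2^{j(1-k)/2}\|f\|_{H^{k/2}} .$$
Multiplying by $T2^{-j}$ gives $\Phi_T(\ell)\gtrsim T2^{-j}b_j\gtrsim T^{1-(s+1)/K}$ for large $T$. Theorem 2 yields the first claim.

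*Step 3: Model 1.* We substitute the bounds on $b_j$ into Theorem 1. For the lower bound, take $2^j$ of order $T^{1/(K+3)}$. For the upper bound, split the sum at $2^j=T^{1/(K-1)}$ when $s>0$, and use $R_T\lesssim T$ when $s=0$. ∎
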